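\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newdefinition{remark}{Remark}
\newdefinition{example}{Example}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}

\begin{document}
\begin{frontmatter}

\title{Lifted Tensor-Generated Matrices: An Exact Matrix Criterion for $H$-Tensors and Bounds on Its Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
$H$-tensors are a basic tool for locating tensor eigenvalues and certifying positive definiteness. Xiong and Liu attached an $n\times n$ matrix to each tensor of order $m$ and dimension $n$, and proved that the tensor is an $H$-tensor whenever this matrix is an $H$-matrix with positive diagonal. The converse fails. In this work, for $m\ge3$ and $n\ge2$, we extend their criterion to a monotone family of matrix criteria that ends in a necessary and sufficient one: a tensor is an $H$-tensor if and only if an explicit matrix, linear in the moduli of its entries, is an $H$-matrix. The order of this matrix is governed by the mixed monomials of the tensor. If their exponents generate a subgroup of order $h$ in $(\Z/(m-1)\Z)^n$ and their supports join the indices into $n-k$ blocks, then order at most $5^{k/2}nh$ suffices. No matrix of order below $nh$ with entries affine in the moduli characterizes the $H$-tensors among all tensors with these monomials, and $nh$ is attained for two families of monomial sets. For unrestricted tensors, the least order of such a matrix lies between $n(m-1)^{n-1}$ and $n(\sqrt5(m-1))^{n-1}$. As applications, the spectral radius of a nonnegative tensor and the minimal Ger\v{s}gorin set of a complex tensor are identified with those of explicit matrices.
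\end{abstract}

\end{frontmatter}

\section{Introduction}

Eigenvalues of tensors were introduced by Qi \cite{Qi} and Lim \cite{Lim}. They decide the positive definiteness of forms of even degree and underlie the spectral theory of hypergraphs \cite{CD}. Many of the associated computational problems are NP-hard \cite{HL}, so structured classes of tensors are important. Among the most useful are the $M$-tensors and $H$-tensors \cite{DQW,ZQZ,KSB}.

Many sufficient conditions for a tensor to be an $H$-tensor are known; see, for example, \cite{LWZ,ZGLL}. The standard necessary and sufficient conditions are nonlinear. They ask for a positive scaling vector or for the spectral radius of a nonnegative tensor \cite{DQW}. Friedland and Gaubert \cite{FG} expressed this spectral radius by a convex program, and Shi and Zuluaga \cite{SZ} gave a power cone formulation for symmetric tensors. For matrices, in contrast, it is enough to check the signs of the pivots in Gaussian elimination on the comparison matrix.

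Xiong and Liu \cite{XL} proposed to bring matrix theory to bear on tensors through the \emph{tensor-generated matrix}. Their main theorem \cite[Theorem 1]{XL} states that a tensor is an $H$-tensor if its generated matrix is an $H$-matrix, under their standing convention that the diagonal of this matrix is positive. From it they derive tensor versions of the Brauer, Ostrowski and $S$-type inclusion sets. Their proof bounds each mixed monomial by the arithmetic--geometric mean inequality, and for this reason the condition is only sufficient.

In this paper, we remove that loss. For a set $E$ of mixed monomials we construct a \emph{lifted tensor-generated matrix} $G_E(\A)$, which treats the monomials of $E$ exactly and the others as in \cite{XL}. The case $E=\emptyset$ is the criterion of Xiong and Liu, and every enlargement of $E$ strictly improves it. Once $E$ contains the mixed monomials of $\A$, Theorem \ref{thm:main} gives
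\[
\A\text{ is an $H$-tensor}\iff G_E(\A)\text{ is an $H$-matrix}.
\]
No symmetry or irreducibility is assumed, and the construction uses no eigenvector or scaling vector of $\A$.

Next, we ask how large such a matrix must be. In terms of two combinatorial invariants $h(E)$ and $k(E)$, the least order of an exact criterion with affine entries lies between $nh(E)$ and $5^{k(E)/2}nh(E)$ (Corollary \ref{cor:order}). We find it exactly for two families of sets $E$. For fixed $m$ the order is polynomial in $n$ when $k(E)=O(\log n)$, while for unrestricted tensors exponential order is unavoidable. Finally, we apply the construction to the spectral radius of nonnegative tensors and to eigenvalue inclusion sets.

Our matrices come from elimination theory. When $E$ contains all mixed monomials of the tensor, their rows are coefficient vectors of monomial multiples of polynomials, as in the resultant matrices of Macaulay \cite{Mac} and of Canny and Emiris \cite{CE}. Choosing a small set of monomials that is closed under these multiplications is the idea behind the greedy versions of those matrices; see \cite{ChE}. Smaller resultant matrices with nonlinear entries are also known \cite{DD}. In tensor theory, resultants have been used to study characteristic polynomials and multiplicities \cite{Qi,CD,Fan,Zheng}. To our knowledge, the $H$-matrix characterization and the bounds on its order are new.

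The rest of the paper is arranged as follows. Section 2 collects the preliminaries. Section 3 defines the lifted matrices, proves the characterization and bounds their order. Section 4 treats nonnegative tensors. Section 5 treats inclusion sets and gives examples.

\section{Preliminaries}

This section fixes the notation and states the known results that we use. Throughout, $m\ge3$, $n\ge2$, $d=m-1$ and $N=\{1,\dots,n\}$. Inequalities between vectors are entrywise, $e_1,\dots,e_n$ are the unit vectors, and $x^\beta=\prod_jx_j^{\beta_j}$ for $\beta\in\Z^n$.

\subsection{Preliminaries for tensors and $M$-matrices}

Let $\A=(a_{i_1\cdots i_m})$ be a complex tensor of order $m$ and dimension $n$, and put
\[
(\A x^d)_i=\sum_{i_2,\dots,i_m}a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}.
\]
A number $\lambda\in\C$ is an eigenvalue of $\A$ if some $x\in\C^n\setminus\{0\}$ satisfies $(\A x^d)_i=\lambda x_i^d$ for all $i$. We write $\sigma(\A)$ for the set of all eigenvalues, $\rho(\A)$ for their largest modulus, and $\I$ for the unit tensor.

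Let $\Delta=\{\beta\in\Z_{\ge0}^n:\sum_j\beta_j=d\}$. The vectors $de_j$ are called \emph{pure}. The other elements of $\Delta$ are called \emph{mixed}, and they form the set $\Delta^\circ$. The \emph{exponent} of the entry $a_{ii_2\cdots i_m}$ is $e_{i_2}+\dots+e_{i_m}$. Write $a_i=a_{i\cdots i}$, and let $w_{i\beta}$ be the sum of the moduli of the off-diagonal entries with first index $i$ and exponent $\beta$. In particular $w_{i,de_i}=0$. Put
\[
R_i(x)=\sum_{\beta\in\Delta}w_{i\beta}x^\beta,\qquad
E(\A)=\{\beta\in\Delta^\circ: w_{i\beta}>0\text{ for some }i\}.
\]
As in \cite{XL}, $\A$ is an \emph{$H$-tensor} if some $x>0$ satisfies
\[
|a_i|x_i^d>R_i(x)\qquad\text{for all }i\in N.
\]
Such tensors are also called strong or nonsingular $H$-tensors. The tensor-generated matrix of \cite{XL} has diagonal entries $|a_i|-s_{ii}$ and off-diagonal entries $s_{ij}$, where
\begin{equation}\label{eq:s}
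s_{ij}=\sum_{\beta\in\Delta}\frac{\beta_j}{d}\,w_{i\beta}.
\end{equation}

A $Z$-matrix is a real square matrix with nonpositive off-diagonal entries. It can be written as $tI-B$ with $B\ge0$, and it is a \emph{nonsingular $M$-matrix} if $t>\rho(B)$. This condition does not depend on the representation. The comparison matrix of $X=(x_{ij})$ has diagonal entries $|x_{ii}|$ and off-diagonal entries $-|x_{ij}|$. We call $X$ an \emph{$H$-matrix} if its comparison matrix is a nonsingular $M$-matrix.

\begin{lemma}[{\cite[Chapter 6]{BP}}]\label{lem:M}
For a $Z$-matrix $G$ the following are equivalent:
\begin{enumerate}
\item[(a)] $G$ is a nonsingular $M$-matrix;
\item[(b)] $Gv>0$ for some $v>0$;
\item[(c)] $u^\top G>0$ for some $u>0$;
\item[(d)] all leading principal minors of $G$ are positive.
\end{enumerate}
\end{lemma}

We also use the following fact. If $G=tI-B$ is a limit of nonsingular $M$-matrices but is not one itself, then $\rho(B)=t$ by continuity. Hence $\det G=0$ by the Perron--Frobenius theorem.

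\begin{lemma}[see {\cite[Theorem 3]{FG}}]\label{lem:CW}
Every nonnegative tensor $\B$ satisfies
\[
\rho(\B)=\inf_{x>0}\max_{i\in N}\frac{(\B x^d)_i}{x_i^d}.
\]
\end{lemma}

\subsection{Preliminaries for exponent sets and resultants}

Let $E\subseteq\Delta^\circ$. Join two indices of $N$ if both lie in the support of one $\beta\in E$. The connected components of this graph, including isolated indices, are the \emph{blocks} of $E$. Let $\Omega(E)$ be the subgroup of $(\Z/d\Z)^n$ generated by the residues of the elements of $E$, and put
\[
k(E)=n-(\text{number of blocks}),\qquad h(E)=|\Omega(E)|.
\]
The coordinates of an element of $\Omega(E)$ sum to zero on each block, so $h(E)\le d^{k(E)}$. Equality holds if $E$ contains every mixed exponent supported in a single block, because $(d-1)e_i+e_j\equiv e_j-e_i$ modulo $d$. In particular, $k(\Delta^\circ)=n-1$ and $h(\Delta^\circ)=d^{n-1}$.

\begin{lemma}\label{lem:res}
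\begin{enumerate}
\item[(i)] Let $S=E\cup\{de_1,\dots,de_n\}$, and consider the systems of $n$ complex polynomials with exponents in $S$. The Zariski closure of the set of systems with a common zero in $(\C^*)^n$ is an irreducible hypersurface of degree $nh(E)$.
\item[(ii)] Among the complex forms $f$ of degree $m$ in $n$ variables, the Zariski closure of the set of those for which $\nabla f$ has a zero in $(\C^*)^n$ is an irreducible hypersurface of degree $nd^{n-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\Lambda$ be the lattice of rank $n-1$ generated by the differences of elements of $S$. By \cite[Chapter 8, \S\S1--2]{GKZ}, the closure is defined by the irreducible $S$-resultant. This polynomial is homogeneous in the coefficients of each of the $n$ equations, of degree equal to the volume of $\operatorname{conv}S$ normalized with respect to $\Lambda$.

Here $\operatorname{conv}S$ is the simplex with vertices $de_j$. It is unimodular for the lattice $\Lambda_0=\{v\in d\Z^n:\sum_jv_j=0\}$, so the volume is $[\Lambda:\Lambda_0]$. Reduction modulo $d$ maps $\Lambda$ onto $\Omega(E)$ with kernel $\Lambda_0$. The volume is therefore $h(E)$.

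(ii) The singular forms are the zeros of the discriminant, which is irreducible of degree $nd^{n-1}$ \cite[Chapter 13]{GKZ}. The pairs $(f,[x])$ with $\nabla f(x)=0$ form a vector bundle over $\mathbb{P}^{n-1}$. Hence the pairs with $x\in(\C^*)^n$ are dense among them.
\end{proof}

\section{The lifted tensor-generated matrices and $H$-tensors}

In this section we define the lifted matrices and determine exactly which tensors they certify. We then construct lifted matrices of small order and compare them with a general lower bound.

\subsection{The lifted matrices and the characterization of $H$-tensors}

\begin{definition}\label{def:closed}
Let $E\subseteq\Delta^\circ$. A finite nonempty set $\Gamma\subset\Z^n$ is \emph{$E$-closed} if for all $\gamma\in\Gamma$ and $\beta\in E$ there is a pair $(j,\gamma')\in N\times\Gamma$ with
\[
\gamma+\beta=\gamma'+de_j.
\]
We fix one such pair and denote it by $\tau(\gamma,\beta)$.
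\end{definition}

An $E$-closed set always exists. For example, the nonnegative integer vectors with coordinate sum $(n-1)(d-1)$ form one, since a vector with coordinate sum $n(d-1)+1$ has a coordinate that is at least $d$. This is Macaulay's choice \cite{Mac}. Smaller sets are constructed in Section \ref{sec:closed}.

\begin{definition}\label{def:G}
Let $\Gamma$ be $E$-closed. We define two nonnegative matrices $D$ and $W$, with rows and columns indexed by $N\times\Gamma$. The matrix $D$ is diagonal, with entry $|a_i|$ at $(i,\gamma)$. Row $(i,\gamma)$ of $W$ is obtained from the zero row as follows:
\begin{enumerate}
\item[(1)] for each $\beta\in E$, add $w_{i\beta}$ in column $\tau(\gamma,\beta)$;
\item[(2)] for each $\beta\in\Delta\setminus E$ and each $j\in N$, add $w_{i\beta}\beta_j/d$ in column $(j,\gamma)$.
\end{enumerate}
The $Z$-matrix $G_E(\A)=D-W$ is a \emph{lifted tensor-generated matrix} of $\A$.
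\end{definition}

The entries of $G_E(\A)$ are linear in the moduli of the entries of $\A$. We omit $\Gamma$ and $\tau$ from the notation, because the next theorem shows that the outcome of the test does not depend on them. Put
\[
R_i^E(x)=\sum_{\beta\in E}w_{i\beta}x^\beta+\sum_{\beta\in\Delta\setminus E}w_{i\beta}\sum_{j\in N}\frac{\beta_j}{d}x_j^d .
\]
By the arithmetic--geometric mean inequality,
\begin{equation}\label{eq:mono}
R_i(x)\le R_i^{E'}(x)\le R_i^E(x)\qquad(E\subseteq E',\ x\ge0).
\end{equation}
Moreover, $R_i^E=R_i$ when $E\supseteq E(\A)$.

\begin{theorem}\label{thm:main}
Let $\A$ be a complex tensor and let $E\subseteq\Delta^\circ$. Then $G_E(\A)$ is a nonsingular $M$-matrix if and only if some $x>0$ satisfies
\begin{equation}\label{eq:crit}
|a_i|x_i^d>R_i^E(x)\qquad\text{for all }i\in N.
\end{equation}
Consequently:
\begin{enumerate}
\item[(i)] If $G_E(\A)$ is a nonsingular $M$-matrix, then $\A$ is an $H$-tensor, and $G_{E'}(\A)$ is a nonsingular $M$-matrix for every $E'\supseteq E$.
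\item[(ii)] If $E\supseteq E(\A)$, then $\A$ is an $H$-tensor if and only if $G_E(\A)$ is an $H$-matrix. In particular, this holds for every $\A$ when $E=\Delta^\circ$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $G=G_E(\A)$. For $x>0$, let $v(x)$ be the positive vector with coordinates $v(x)_{(i,\gamma)}=x^\gamma x_i^d$. If $\tau(\gamma,\beta)=(j,\gamma')$, then $v(x)_{(j,\gamma')}=x^\gamma x^\beta$. Definition \ref{def:G} therefore gives
\begin{equation}\label{eq:key}
\big(Wv(x)\big)_{(i,\gamma)}=x^\gamma R_i^E(x),\qquad
\big(Dv(x)\big)_{(i,\gamma)}=x^\gamma|a_i|x_i^d .
\end{equation}

Sufficiency: If \eqref{eq:crit} holds, then $Gv(x)>0$ by \eqref{eq:key}, and Lemma \ref{lem:M} applies.

Necessity: Suppose that $G$ is a nonsingular $M$-matrix. Its diagonal is then positive, so $|a_i|>0$ for all $i$. By Lemma \ref{lem:M} there is $u>0$ with $u^\top G>0$. Let $J$ be the matrix with ones at the positions $((i,\gamma),(j,\gamma))$, for $i,j\in N$ and $\gamma\in\Gamma$, and zeros elsewhere. Choose $\varepsilon>0$ so small that $u^\top(G-\varepsilon J)>0$.

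On the simplex $\{y\ge0:\sum_jy_j=1\}$ define
\[
\Psi_i(y)=\frac{R_i^E(y_1^{1/d},\dots,y_n^{1/d})+\varepsilon}{|a_i|},\qquad i\in N.
\]
The map $\Psi$ is continuous and positive. Brouwer's theorem, applied to $\Psi/\sum_i\Psi_i$, gives a point $y>0$ of the simplex and a number $\lambda>0$ with $\Psi(y)=\lambda y$. Put $x_j=y_j^{1/d}$ and $v=v(x)$. Then
\begin{equation}\label{eq:fix}
R_i^E(x)+\varepsilon=\lambda|a_i|x_i^d\qquad\text{for all }i\in N.
\end{equation}
Since $(Jv)_{(i,\gamma)}=x^\gamma$, equations \eqref{eq:key} and \eqref{eq:fix} give $(W+\varepsilon J)v=\lambda Dv$. Hence
\[
0<u^\top(G-\varepsilon J)v=(1-\lambda)\,u^\top Dv .
\]
Thus $\lambda<1$, and \eqref{eq:fix} implies \eqref{eq:crit}.

Statement (i) now follows from \eqref{eq:mono}. For (ii), let $E\supseteq E(\A)$, so that \eqref{eq:crit} is the definition of an $H$-tensor. It remains to see that $G$ is its own comparison matrix, that is, that $W$ has zero diagonal. Rule (1) adds nothing to the diagonal, because $\tau(\gamma,\beta)=(i,\gamma)$ would force $\beta=de_i$. In rule (2) only pure exponents have nonzero weight, and $w_{i,de_i}=0$. This proves (ii).
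\end{proof}

\begin{remark}
Take $E=\emptyset$ and $\Gamma=\{0\}$. By \eqref{eq:s}, $G_\emptyset(\A)$ is the matrix of \cite{XL} with the signs of its off-diagonal entries reversed. It is a nonsingular $M$-matrix exactly when that matrix is an $H$-matrix with positive diagonal. So \cite[Theorem 1]{XL} is the case $E=\emptyset$ of Theorem \ref{thm:main}(i).
\end{remark}

\begin{remark}
Every enlargement of $E$ is a strict improvement. Let $E\subset E'$ and $\beta\in E'\setminus E$, and choose $x>0$ that is not constant on the support of $\beta$. Take a tensor with $w_{i\beta}=1$ for all $i$, with no other off-diagonal entries, and with $a_i=x_i^{-d}\sum_j\beta_jx_j^d/d$. Then $G_E(\A)v(x)=0$, whereas $G_{E'}(\A)v(x)>0$.
\end{remark}

\subsection{Lifted matrices of small order}\label{sec:closed}

The order of $G_E(\A)$ is $n|\Gamma|$, so we look for small closed sets. For $\beta\in\Delta^\circ$, let $o(\beta)=d/\gcd(\beta_1,\dots,\beta_n)$. This is the order of $\beta$ in $(\Z/d\Z)^n$. Put
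\[
\eta_d=\Big(1+\frac{\sqrt2}{d-1}\Big)^{d-1},\qquad c_d=\Big(\frac{1+\sqrt2}{2}\,\eta_d\Big)^{1/2}.
\]
Since $\eta_d$ increases to $e^{\sqrt2}$, we have $1+1/\sqrt2=c_2\le c_d<2.23<\sqrt5$.

\begin{theorem}\label{thm:closed}
Let $E\subseteq\Delta^\circ$.
\begin{enumerate}
\item[(i)] There is an $E$-closed set with at most $c_d^{\,k(E)}h(E)$ elements.
\item[(ii)] If every block of $E$ has at most two elements, there is an $E$-closed set with at most $h(E)$ elements.
\item[(iii)] There is an $E$-closed set with at most $\prod_{\beta\in E}o(\beta)$ elements.
\end{enumerate}
\end{theorem}

\begin{proof}
We use repeatedly that if $\Gamma_1$ is $E_1$-closed and $\Gamma_2$ is $E_2$-closed, then $\Gamma_1+\Gamma_2$ is $(E_1\cup E_2)$-closed. This is immediate from Definition \ref{def:closed}.

\emph{Step 1: one block.} Let $K$ be a block with $\ell$ elements. Choose $\lfloor\ell/2\rfloor$ disjoint pairs in $K$. Merge these pairs first, and then merge two sets at a time until $K$ is reached. This gives a binary tree whose nodes are subsets of $K$, whose leaves are the singletons, and whose nodes include the chosen pairs. For $\alpha\in\Z^n$ and a node $I$, define the \emph{excess}
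\[
\chi_\alpha(I)=\sum_{j\in I}\alpha_j-(d-1)(|I|-1).
\]
If $I$ has children $I_1$ and $I_2$, then
\begin{equation}\label{eq:excess}
\chi_\alpha(I_1)+\chi_\alpha(I_2)=\chi_\alpha(I)+d-1.
\end{equation}
Let $\Gamma_K$ consist of the $\gamma\in\Z^n$ supported in $K$ with $\chi_\gamma(K)=0$ and $\chi_\gamma(I)\ge0$ for every node $I$. These vectors are nonnegative, so $\Gamma_K$ is finite. It is nonempty, because it contains $(d-1)\sum_Ie_{j(I)}$, where $I$ runs over the internal nodes and $j(I)\in I$ is arbitrary.

Let $\gamma\in\Gamma_K$, let $\beta\in\Delta$ be supported in $K$, and put $\alpha=\gamma+\beta$. All excesses of $\alpha$ are nonnegative, and $\chi_\alpha(K)=d$. By \eqref{eq:excess}, an internal node with excess at least $d$ has a child with excess at least $d$. Descending from the root, we reach a leaf $\{j\}$ such that every node containing $j$ has excess at least $d$. Hence $\alpha-de_j\in\Gamma_K$. So $\Gamma_K$ is closed for the set of all mixed exponents supported in $K$.

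\emph{Step 2: counting.} We show that $|\Gamma_K|\le(c_dd)^{\ell-1}$. Put $p=\lceil\ell/2\rceil$. The chosen pairs, together with the remaining singleton if $\ell$ is odd, partition $K$ into $p$ nodes. For $\gamma\in\Gamma_K$, the excesses of these nodes are nonnegative and sum to $M=(p-1)(d-1)$. A pair with excess $t$ can be filled in $t+d$ ways, and a singleton in one way. Define
\[
Q(\xi)=\sum_{t\ge0}(t+d)\xi^t=\frac{d-(d-1)\xi}{(1-\xi)^2},\qquad
P(\xi)=\begin{cases}Q(\xi)^{p-1},&\ell=2p-1,\\ (1-\xi)Q(\xi)^p,&\ell=2p.\end{cases}
\]
Then $|\Gamma_K|$ is at most the coefficient of $\xi^M$ in $P(\xi)/(1-\xi)$, which is the sum of the first $M+1$ coefficients of $P$. All coefficients of $P$ are nonnegative, so
\[
|\Gamma_K|\le\xi^{-M}P(\xi)\qquad(0<\xi<1).
\]
Take $\xi=(d-1)/(d-1+\sqrt2)$. Then $\xi^{-(d-1)}=\eta_d$, and direct substitution gives
\begin{align*}
Q(\xi)&=\frac{1+\sqrt2}{2}\big(d^2-(\sqrt2-1)^2\big)\le\frac{(c_dd)^2}{\eta_d},\\
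(1-\xi)Q(\xi)&=\Big(1+\frac1{\sqrt2}\Big)(d+1-\sqrt2)\le c_dd.
\end{align*}
The claimed bound follows for both parities of $\ell$.

\emph{Step 3: passing to a coset.} Write $k=k(E)$ and $h=h(E)$. Let $\bar E\supseteq E$ be the set of all mixed exponents supported in a single block of $E$, and let $\Gamma^*=\sum_K\Gamma_K$, the sum running over the blocks. Then $\Gamma^*$ is $\bar E$-closed and $|\Gamma^*|\le(c_dd)^k$.

The image of $\Gamma^*$ modulo $d$ is stable under adding elements of $\bar E$. It therefore contains a coset of $\Omega(\bar E)$. This coset has $d^k$ elements and splits into $d^k/h$ cosets of $\Omega(E)$. For each of these smaller cosets, the elements of $\Gamma^*$ with residue in it form a nonempty set. That set is $E$-closed, since $\gamma'\equiv\gamma+\beta$ modulo $d$ in Definition \ref{def:closed}. The $d^k/h$ sets are disjoint, so one of them has at most $|\Gamma^*|h/d^k\le c_d^kh$ elements. This proves (i).

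If $|K|=2$, then $|\Gamma_K|=d$, and if $|K|=1$, then $\Gamma_K=\{0\}$. Under the hypothesis of (ii) we thus have $|\Gamma^*|=d^k$, and the same argument proves (ii).

\emph{Step 4: one exponent.} Let $\beta\in E$ and $o=o(\beta)$. The vector $o\beta/d$ is a nonnegative integer vector with coordinate sum $o$, so $o\beta=d(e_{j_1}+\dots+e_{j_o})$ for suitable indices. Put
\[
\gamma_t=t\beta-d(e_{j_1}+\dots+e_{j_t}),\qquad 0\le t\le o.
\]
Then $\gamma_o=\gamma_0=0$ and $\gamma_{t-1}+\beta=\gamma_t+de_{j_t}$. Hence $\{\gamma_0,\dots,\gamma_{o-1}\}$ is $\{\beta\}$-closed. Summing these sets over $\beta\in E$ proves (iii).
\end{proof}

\begin{remark}
The inequalities in Step 1 are those of a Minkowski sum of simplices, of the kind studied by Postnikov \cite{Post}. Step 4 follows the rotor-router idea \cite{PDDK}. The matrix of \cite{XL} divides a mixed entry among several columns, whereas the lifted matrix sends the whole entry to these columns in turn.
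\end{remark}

\subsection{The least order of an exact matrix criterion}

We now bound the order from below, for matrices that need not come from Definition \ref{def:G}. The method is to compare a determinant with the algebraic boundary of the set that it describes, as in the theory of linear matrix inequalities \cite{HV}.

\begin{theorem}\label{thm:lower}
Let $E\subseteq\Delta^\circ$. Let $\Phi(\A)$ be a $q\times q$ matrix whose entries are fixed real polynomials of degree at most $r$ in the moduli of the entries of $\A$. Suppose that, for all $\A$ with $E(\A)\subseteq E$,
\[
\A\text{ is an $H$-tensor}\iff\Phi(\A)\text{ is an $H$-matrix}.
\]
Then $rq\ge nh(E)$. If $E=\Delta^\circ$, it is enough to assume the equivalence for real symmetric tensors.
\end{theorem}

\begin{proof}
Let $S=E\cup\{de_1,\dots,de_n\}$. For each $(i,\beta)\in N\times S$, fix one tensor position with first index $i$ and exponent $\beta$. For a positive vector $z=(z_{i\beta})$, let $\A(z)$ have the entries $z_{i\beta}$ at these positions and zeros elsewhere. Write $\Phi(z)=\Phi(\A(z))$ and
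\[
f_i(x)=z_{i,de_i}x_i^d-\sum_{\beta\in S\setminus\{de_i\}}z_{i\beta}x^\beta .
\]
Let $Y$ be the set of $z>0$ for which $f_1,\dots,f_n$ have a common zero $x>0$. Let $V$ be the hypersurface of Lemma \ref{lem:res}(i), written in the coordinates $z$.

We first check that $Y$ is Zariski dense in $V$. The equations $f_i(x)=0$ express the diagonal coefficients $z_{i,de_i}$ as Laurent polynomials in $x$ and the other coefficients. Positive values of these parameters give $Y$. Complex values with $x\in(\C^*)^n$ give all systems with a zero in $(\C^*)^n$. A Laurent polynomial that vanishes on the positive orthant is zero, so every polynomial vanishing on $Y$ vanishes on $V$.

Fix $z\in Y$ with common zero $x>0$, and let $z^t$ be obtained by adding $t$ to each diagonal coefficient. For $t>0$, the vector $x$ shows that $\A(z^t)$ is an $H$-tensor. On the other hand, $G_E(\A(z))v(x)=0$ by \eqref{eq:key}, so $\A(z)$ is not an $H$-tensor by Theorem \ref{thm:main}. Thus $\Phi(z^t)$ is an $H$-matrix for $t>0$ but not for $t=0$.

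Each entry of $\Phi(z^t)$ is a polynomial in $t$, and so has constant sign for small $t>0$. Hence there is a matrix $\Sigma$ with entries $\pm1$ such that the entrywise product $\Sigma\circ\Phi(z^t)$ is the comparison matrix of $\Phi(z^t)$ for all small $t\ge0$. Consider the polynomial $P_\Sigma=\det(\Sigma\circ\Phi)$, which has degree at most $rq$. It is nonzero, because $P_\Sigma(z^t)>0$ for small $t>0$. By the fact stated after Lemma \ref{lem:M}, $P_\Sigma(z)=0$.

There are finitely many sign matrices $\Sigma$. The product of all the nonzero $P_\Sigma$ vanishes on $Y$, and hence on $V$. Since $V$ is irreducible, its defining polynomial divides one nonzero $P_\Sigma$. Therefore $nh(E)\le rq$.

For the last assertion, let $\A(z)$ run over the positive symmetric tensors, where $z$ lists the moduli of the coefficients of the form
\[
f(x)=\sum_ia_ix_i^m-\sum_ix_iR_i(x).
\]
Put $f_i=\frac1m\,\partial f/\partial x_i=a_ix_i^d-R_i(x)$. The equations $f_i(x)=0$ again determine the diagonal coefficients. The argument above now applies unchanged, with $V$ taken from Lemma \ref{lem:res}(ii).
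\end{proof}

Let $q(E)$ be the least order of a matrix $\Phi$ as in Theorem \ref{thm:lower} with $r=1$, that is, with entries affine in the moduli. Theorems \ref{thm:main}, \ref{thm:closed} and \ref{thm:lower} together give the following result.

\begin{corollary}\label{cor:order}
For every $E\subseteq\Delta^\circ$,
\[
nh(E)\le q(E)\le c_d^{\,k(E)}\,nh(E)\le5^{k(E)/2}\,nh(E).
\]
We have $q(E)=nh(E)$ if all blocks of $E$ have at most two elements, and also if $h(E)=\prod_{\beta\in E}o(\beta)$. For unrestricted tensors,
\[
n(m-1)^{n-1}\le q(\Delta^\circ)\le n\big(\sqrt5\,(m-1)\big)^{n-1}.
\]
\end{corollary}

\begin{remark}
The condition $h(E)=\prod_{\beta\in E}o(\beta)$ holds, for instance, when the exponents in $E$ have pairwise disjoint supports. In particular, if all mixed entries share one exponent, an exact criterion of order at most $n(m-1)$ is available, with no restriction on the pure entries. By Lemma \ref{lem:M}(d), each of our criteria is decided by one Gaussian elimination.
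\end{remark}

\section{Application in the spectral radius of nonnegative tensors}

The lifted matrices also give upper bounds for the spectral radius of a nonnegative tensor, and these bounds decrease to the exact value. We prove this first. We then show that no small matrix with polynomial entries approximates the spectral radius within a constant factor.

For a complex tensor $\A$, let $T_E(\A)$ be the sum of $W$ and the diagonal matrix with entry $a_i$ at $(i,\gamma)$.

\begin{theorem}\label{thm:rho}
Let $\B$ be a nonnegative tensor and let $E\subseteq E'\subseteq\Delta^\circ$. Then
\[
\rho(\B)\le\rho(T_{E'}(\B))\le\rho(T_E(\B)).
\]
If $E\supseteq E(\B)$, then $\rho(\B)=\rho(T_E(\B))$.
\end{theorem}

\begin{proof}
Let $b_i$ be the diagonal entries of $\B$, and put
\[
\rho_E=\inf_{x>0}\max_i\Big(b_i+\frac{R_i^E(x)}{x_i^d}\Big).
\]
Both $\rho_E$ and $\rho(T_E(\B))$ are at least $\max_ib_i$. For $t>\max_ib_i$ we have $G_E(t\I-\B)=tI-T_E(\B)$. By Theorem \ref{thm:main}, $t>\rho(T_E(\B))$ if and only if $t>\rho_E$. Hence $\rho(T_E(\B))=\rho_E$. The assertions now follow from \eqref{eq:mono} and Lemma \ref{lem:CW}.
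\end{proof}

\begin{theorem}\label{thm:approx}
Let $\Phi(\B)$ be a $q\times q$ matrix whose entries are complex polynomials, of any degree, in the entries of $\B$. Suppose that there is a constant $C>0$ with
\[
C^{-1}\rho(\B)\le\rho(\Phi(\B))\le C\rho(\B)
\]
for all nonnegative tensors $\B$ of order $m$ and dimension $n$. Then
\[
q\ge\nu:=1+d+\dots+d^{n-1}.
\]
\end{theorem}

\begin{proof}
For $t>0$, let $\B_t$ have the entries $b_{i,1,\dots,1,i+1}=1$ for $i<n$ and $b_{n,1,\dots,1}=t$, and zeros elsewhere. Thus
\[
(\B_tx^d)_i=x_1^{d-1}x_{i+1}\quad(i<n),\qquad(\B_tx^d)_n=tx_1^d.
\]
Put $\lambda=t^{1/\nu}$ and $x_i=\lambda^{(d^{i-1}-1)/(d-1)}$. Then $(\B_tx^d)_i=\lambda x_i^d$ for all $i$. Since $x>0$, Lemma \ref{lem:CW} gives $\rho(\B_t)=t^{1/\nu}$.

Write the characteristic polynomial of $\Phi(\B_t)$ as $\mu^q+p_1(t)\mu^{q-1}+\dots+p_q(t)$, where the $p_j$ are polynomials. Put $\kappa(t)=\max_j|p_j(t)|^{1/j}$. The elementary bounds between the roots and the coefficients of a polynomial give
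\[
\kappa(t)/q\le\rho(\Phi(\B_t))\le2\kappa(t).
\]
So $\kappa(t)$ lies between two constant multiples of $t^{1/\nu}$. As $t\to\infty$, it is also asymptotic to a constant multiple of $t^{(\deg p_j)/j}$ for some $j\le q$. Hence $j=\nu\deg p_j$, and $q\ge j\ge\nu$.
\end{proof}

Since $\nu>n$, the theorem applies to the $n\times n$ matrix $T_\emptyset(\B)$ built from \eqref{eq:s}. The bound $\rho(T_\emptyset(\B))$ therefore exceeds $\rho(\B)$ by an unbounded factor, for every fixed $m\ge3$ and $n\ge2$.

\section{Application in eigenvalue inclusion sets for tensors}

The Brauer set of a matrix does not extend verbatim to tensors \cite{LLK}, which was one motivation for \cite{XL}. With the lifted matrices, the classical matrix inclusion sets apply without modification, and they contain all complex eigenvalues of the tensor.

\subsection{The lifted matrices and the minimal Ger\v{s}gorin set}

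The minimal Ger\v{s}gorin set of a square matrix $X$ consists of the $\mu\in\C$ for which $\mu I-X$ is not an $H$-matrix \cite{Varga}. Its tensor analogue, introduced by Li and Li \cite{LL}, is
\[
\mathcal{G}(\A)=\bigcap_{x>0}\ \bigcup_{i\in N}\Big\{\mu\in\C:|\mu-a_i|\le\frac{R_i(x)}{x_i^d}\Big\}.
\]
We define
\[
\mathcal{G}_E(\A)=\{\mu\in\C:G_E(\mu\I-\A)\text{ is not a nonsingular $M$-matrix}\}.
\]

\begin{theorem}\label{thm:incl}
For every complex tensor $\A$ and all $E\subseteq E'\subseteq\Delta^\circ$,
\[
\sigma(\A)\subseteq\mathcal{G}(\A)\subseteq\mathcal{G}_{E'}(\A)\subseteq\mathcal{G}_E(\A).
\]
If $E\supseteq E(\A)$, then $\mathcal{G}(\A)=\mathcal{G}_E(\A)$, and this set is the minimal Ger\v{s}gorin set of the matrix $T_E(\A)$.
\end{theorem}

\begin{proof}
The first inclusion is known \cite{LL}; we recall the argument. Let $\mu$ be an eigenvalue with eigenvector $y$, and let $x>0$. Choose $i$ to maximize $t=|y_i|/x_i$. Then $t>0$ and
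\[
|\mu-a_i|\,t^dx_i^d\le R_i(|y_1|,\dots,|y_n|)\le t^dR_i(x).
\]
Hence $\mu\in\mathcal{G}(\A)$.

By definition, $\mu\notin\mathcal{G}(\A)$ if and only if $\mu\I-\A$ is an $H$-tensor. The other inclusions, and the equality for $E\supseteq E(\A)$, therefore follow from Theorem \ref{thm:main}. In the latter case $W$ has zero diagonal, so $G_E(\mu\I-\A)$ is the comparison matrix of $\mu I-T_E(\A)$. This gives the last assertion.
\end{proof}

The Brauer, Ostrowski and $S$-type sets of a matrix contain its minimal Ger\v{s}gorin set, because the corresponding strict dominance conditions define subclasses of the $H$-matrices \cite{Varga}. This gives the following consequence.

\begin{corollary}
If $E\supseteq E(\A)$, then the Brauer, Ostrowski and $S$-type sets of the matrix $T_E(\A)$ all contain $\sigma(\A)$.
\end{corollary}

\subsection{Numerical examples}

\begin{example}
Let $m=3$ and $n=2$, with nonzero entries $a_{111}=a_{222}=1$, $a_{112}=s>0$ and $a_{211}=t>0$. Take $E=\{(1,1)\}$ and $\Gamma=\{e_1,e_2\}$. Then
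\[
G_\emptyset(\A)=\begin{pmatrix}1-s/2&-s/2\\-t&1\end{pmatrix},\qquad
G_E(\A)=\begin{pmatrix}1&-s&0&0\\0&1&-s&0\\-t&0&1&0\\0&-t&0&1\end{pmatrix}.
\]
The criterion of \cite{XL} requires $s(1+t)<2$. The leading principal minors of $G_E(\A)$ are $1$, $1$, $1-s^2t$ and $1-s^2t$. So $\A$ is an $H$-tensor exactly when $s^2t<1$, and $s$ may be arbitrarily large.

For $s=10$ and $t=1/2$, the matrix $G_\emptyset(\A)$ is an $H$-matrix although $\A$ is not an $H$-tensor. The positivity convention of \cite{XL} is therefore needed in their theorem.
\end{example}

\begin{example}
Consider the symmetric tensor with $m=4$ and $n=2$ used in \cite{LLK,XL}. It has $a_{1111}=7$, $a_{1112}=-2$, $a_{1122}=0$, $a_{1222}=-1$ and $a_{2222}=6$. With $\Gamma=\{(2,0),(1,1),(0,2)\}$ we obtain
\[
G_\emptyset(\A)=\begin{pmatrix}3&-3\\-3&4\end{pmatrix},\qquad
G_{\Delta^\circ}(\A)=\begin{pmatrix}
7&-6&0&-1&0&0\\0&7&-6&0&-1&0\\0&0&7&-6&0&-1\\
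-2&0&-3&6&0&0\\0&-2&0&-3&6&0\\0&0&-2&0&-3&6
\end{pmatrix}.
\]
The least real points of $\mathcal{G}_\emptyset(\A)$ and $\mathcal{G}_{\Delta^\circ}(\A)$ are the least real eigenvalues of these two matrices. The first is $(7-\sqrt{37})/2\approx0.4586$, the lower bound obtained in \cite{XL}. The second is approximately $0.4725$. It is an eigenvalue of $\A$, with eigenvector approximately $(1,0.9466)^\top$.
\end{example}

\begin{example}
Let $m=3$ and $E=\Delta^\circ$, and use the complete binary tree in Step 1 of the proof of Theorem \ref{thm:closed}. By \eqref{eq:excess}, $|\Gamma_N|=g_n(0)$, where
\[
g_1(t)=1,\qquad g_{2n}(t)=\sum_{a=0}^{t+1}g_n(a)\,g_n(t+1-a).
\]
Table \ref{tab} compares the resulting orders with the lower bound and with the order of Macaulay's matrix. For general $n$ our order is at most $n(2+\sqrt2)^{n-1}$, whereas Macaulay's is $4^{n+o(n)}$.
\end{example}

\begin{table}[h]
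\caption{Orders of the matrices for tensors of order three.}\label{tab}
\begin{center}
\begin{tabular}{|c|r|r|r|}
\hline
$n$ & Lower bound $n2^{n-1}$ & Lifted matrix & Macaulay, $\binom{2n}{n-1}$\\
\hline
2 & 4 & 4 & 4\\
4 & 32 & 48 & 56\\
8 & 1\,024 & 4\,800 & 11\,440\\
16 & 524\,288 & 32\,275\,200 & 565\,722\,720\\
\hline
\end{tabular}
\end{center}
\end{table}

\section*{Conclusions}

The sufficient condition of Xiong and Liu is the first member of a monotone family of matrix criteria, and the last member characterizes $H$-tensors. The same construction gives the spectral radius of a nonnegative tensor and the minimal Ger\v{s}gorin set of a complex tensor exactly. Among criteria with affine entries, its order is optimal for the two families in Corollary \ref{cor:order}, and optimal up to the factor $5^{k(E)/2}$ in general.

We have not closed this remaining gap, so the exact exponential growth rate of $q(\Delta^\circ)$ in $n$ is left open. The lower bound also shows that exact criteria of this kind cannot be small for dense tensors of large dimension. For those tensors, the intermediate criteria of Theorem \ref{thm:main}(i) or the convex formulations of \cite{FG,SZ} are the practical choice.

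\end{document}
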